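# The sample cost of causal changes in difference graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Public health studies often ask how much a causal effect differs between two populations, and they often record more covariates than subjects. A difference graph shows which direct effects differ, and it is known when such a graph yields a valid adjustment set. That set may be too large to adjust for. This paper determines how many observations a causal change requires in linear Gaussian models with a known ordering, a fixed difference graph, and $p$ background covariates whose effects are dense, unknown, and shared by the populations. For both total and direct changes there are exactly three possibilities: the required sample size is independent of $p$, of order $\sqrt p$, or $p^{1-o(1)}$. A coloring rule on the difference graph, together with the list of noise variances allowed to differ, decides the case in polynomial time.

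## 1 Introduction

Epidemiologists often need to know whether an exposure acts more strongly in one population than in another, and by how much. The populations may differ in only a few mechanisms, while thousands of genetic and environmental factors confound the exposure and the outcome in both. Difference graphs suit this situation because they record the mechanisms that differ and leave the others unspecified.

Several methods learn these graphs without learning the two underlying networks (Wang et al., 2018; Ghoshal et al., 2019; Malik et al., 2024; Bystrova and Devijver, 2026). Assaad (2024) began their use in causal reasoning by characterizing when they provide a common back-door or single-door set. A causal change is then obtained by estimating an effect in each population and subtracting. Those criteria depend only on ancestral relations. They do not use the equalities asserted by the *missing* edges. It is natural to ask whether these equalities allow a change to be estimated from samples much too small for adjustment.

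This paper answers that question for linear Gaussian models. The causal ordering is given, so every effect is identifiable and only the cost of estimation remains. Every causal change falls into one of three classes. In the first, the confounders can be ignored. In the second, about $\sqrt p$ observations are necessary and sufficient, and the confounders themselves serve as instruments. In the third, no estimator is uniformly consistent with $p^{1-\eta}$ observations, for any $\eta>0$. Necessary and sufficient graphical conditions are given for each class.

Section 2 introduces the model and the coloring rule. Section 3 treats total changes and Section 4 treats direct changes. Section 5 discusses related works, and Section 6 concludes. Sets of vertices are written in blackboard bold, and $\mathbf 1_i$ and $\mathbf 1_{\mathbb F}$ are indicator vectors. A superscript $e\in\{1,2\}$ indicates a population.

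## 2 Difference graphs, background covariates, and sample cost

The observed variables are a *core* vector $V\in\mathbb R^s$ and *background covariates* $Z\in\mathbb R^p$. Core variables are identified with their indices $1,\dots,s$. They include the exposure $X$ and the outcome $Y\neq X$. Population $e$ follows the structural causal model (SCM)

$$V=B^eV+\Gamma Z+U^e,\qquad Z\sim N(0,\Psi),\qquad U^e\sim N(0,\Omega^e).$$

All these matrices are unknown and may be dense, subject to the assumptions below. The matrices $\Gamma$ and $\Psi$ are common to the populations. Write

$$A^e=I-B^e,\qquad T^e=(A^e)^{-1},\qquad \Delta=B^2-B^1.$$

**Definition 1 (Difference graph).** The difference graph $\mathcal D$ has an edge $j\to i$ exactly when $\Delta_{ij}\ne0$.

The graph $\mathcal D$ is known. The background covariates would be isolated vertices in it and are omitted. Parents, denoted $Pa(i)$, and children always refer to $\mathcal D$.

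**Assumption 1.** $\Omega^e$ is diagonal and $U^e$ is independent of $Z$, so there is no hidden confounding.

**Assumption 2.** $B^1$ and $B^2$ are strictly lower triangular, so the shared ordering is known.

A difference graph does not record changes in noise, so these are specified separately.

**Assumption 3.** $\Omega^1_{jj}=\Omega^2_{jj}$ for all $j$ outside a known set $\mathbb S\subseteq\{1,\dots,s\}$.

Variances in $\mathbb S$ may differ but need not. Taking $\mathbb S$ to be the whole core removes the restriction.

**Assumption 4.** In each population, the covariance of $(V,Z)$ has eigenvalues in $[1/\kappa,\kappa]$. Moreover, $|\Delta_{ij}|\geq1/\kappa$ for each edge $j\to i$.

The *total causal change* and the *direct causal change* of $X$ on $Y$ are

$$\tau=T^2_{YX}-T^1_{YX},\qquad \delta=\Delta_{YX}.$$

Let $\ell$ be the last vertex with a child in $\{1,\dots,Y\}$, with $\ell=0$ if there is none. If $i>\ell$, no directed path from $i$ to $Y$ uses a changed coefficient, so $T^1_{Yi}=T^2_{Yi}$. In particular, $\tau=0$ if $X>\ell$. Likewise, $\delta=0$ if $X\notin Pa(Y)$. These trivial cases are excluded below.

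Given $n$ independent observations from each population, the minimax risk for $Q\in\{\tau,\delta\}$ is

$$R_Q(n,p)=\inf_{\hat Q}\ \sup\ \mathrm E|\hat Q-Q|.$$

The supremum is over all pairs of SCMs with difference graph $\mathcal D$ that satisfy Assumptions 1–4. Throughout, $\mathcal D,\mathbb S,X,Y$ and $\kappa$ are fixed, constants may depend on them, and limits are taken as $p\to\infty$.

Ordinary adjustment works when $n\ge2(p+s)$. The total effect is the coefficient of $X$ in the regression of $Y$ on $Z$ and the core variables up to $X$. The direct effect is its coefficient in the regression on all predecessors of $Y$. Each least squares estimate is unbiased with variance at most $\kappa^2/(n-p-s)$, which gives $R_Q\le C/\sqrt n$.

**Definition 2 (Sample cost).** A causal change $Q$

- is *dimension-free* if $R_Q(n,p)\le C/\sqrt n$ for all $n$ and $p$;
- has *square-root cost* if $R_Q\to0$ whenever $n/\sqrt p\to\infty$, and $\liminf R_Q>0$ whenever $n/\sqrt p\to0$;
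- has *near-linear cost* if, for every fixed $\eta\in(0,1)$, $\liminf R_Q>0$ whenever $n\le p^{1-\eta}$.

The classification uses a variant of zero forcing (AIM Work Group, 2008).

**Definition 3 (Coloring rule).** Let $0\le k<i$ and color $1,\dots,i-1$ white. Call a vertex $j$ *eligible* if $j>k$ and $j\notin Pa(i)$, whatever its color. As long as some eligible vertex has exactly one white child, color that child black. The final set of white vertices is $\mathbb F_k(i)$.

Equivalently, $\mathbb F_k(i)$ is the largest subset of $\{1,\dots,i-1\}$ in which no eligible vertex has exactly one child. Indeed, the final white set has this property, and a set with this property can never receive a first black vertex. Hence $\mathbb F_k(i)$ does not depend on the order of the steps. It grows with $k$ and contains $1,\dots,k$.

**Definition 4 (Breakpoint).** A vertex $k<i$ is a *breakpoint* of $i$ if

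1. $k$ belongs to $\mathbb S$ and is not its first element; and
2. $k$ is a parent of $i$ or has a child in $\mathbb F_k(i)$.

Let $k(i)$ be the last breakpoint of $i$, or $0$ if there is none, and put $\mathbb F(i)=\mathbb F_{k(i)}(i)$.

All these objects can be computed in polynomial time. If $|\mathbb S|\le1$, there are no breakpoints. The paper addresses two problems.

**Problem 1.** Given $\mathcal D$, the ordering and $\mathbb S$, what is the sample cost of $\tau$?

**Problem 2.** Given $\mathcal D$, the ordering and $\mathbb S$, what is the sample cost of $\delta$?

## 3 Estimation of total changes using difference graphs

This section states the classification for total changes, and then proves the upper and lower bounds.

**Theorem 1.** *Suppose that Assumptions 1–4 hold, that $X\le\ell$, and that $\kappa$ exceeds a constant depending only on $\mathcal D,\mathbb S,X,Y$. Consider the conditions*

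**A.1** *$X\notin\mathbb F(i)$ for every $i$ with $X<i\le\ell$;*

**A.2** *$X\notin\mathbb S$, or $k(i)<X$ for every $i$ with $X<i\le Y$.*

*If both hold, then $\tau$ is dimension-free when $\mathbb S\cap\{1,\dots,\ell\}=\emptyset$ and has square-root cost otherwise. If either fails, then $\tau$ has near-linear cost.*

*Proof.* Lemma 3.3 gives the dimension-free case. Lemmas 3.2 and 3.4 give the square-root case. Lemmas 3.6 and 3.7 give the near-linear case. ∎

Table 1 illustrates the theorem and its counterpart for direct changes.

| | Ordering | Edges of $\mathcal D$ | $\mathbb S$ | $\tau$ | $\delta$ |
|---|---|---|---|---|---|
| (a) | $X,Y$ | $X\to Y$ | $\emptyset$ | $1$ | $1$ |
| (b) | $X,Y$ | $X\to Y$ | $\{X\}$ | $\sqrt p$ | $\sqrt p$ |
| (c) | $W,X,Y$ | $X\to Y$ | $\{W,X\}$ | $p$ | $p$ |
| (d) | $X,W,Y$ | $X\to Y,\ W\to Y$ | $\emptyset$ | $p$ | $1$ |
| (e) | $W',X,W,Y$ | those of (d), $W'\to X$ | $\emptyset$ | $1$ | $1$ |
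| (f) | $X,W,Y$ | $X\to Y,\ X\to W$ | $\emptyset$ | $1$ | $p$ |
| (g) | $W',X,W,Y$ | those of (f), $W'\to W$ | $\emptyset$ | $1$ | $1$ |

*Table 1. The entries $1$, $\sqrt p$ and $p$ denote the three classes of Definition 2.*

In (a), the unadjusted slope of $Y$ on $X$ has the same bias in both populations, and subtraction removes it. In (b), the biases can differ, but

$$\mathrm{Cov}^2(Y,Z)-\mathrm{Cov}^1(Y,Z)=\tau\,\mathrm{Cov}(X,Z).$$

Either this identity determines $\tau$, or $\mathrm{Cov}(X,Z)=0$ and there is no confounding. Using it requires only inner products between covariance vectors. In (c), one more noise change, at a vertex isolated in $\mathcal D$, raises the cost to near-linear.

The proofs study how a single structural equation can be altered while its unchanged coefficients remain equal across populations. Given $A^1,A^2$, a *perturbation at $i$* is a pair of vectors $m^1,m^2$ supported on $\{1,\dots,i-1\}$ such that, with $\mu=m^2-m^1$, the vector

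$$d=(A^2)^\top m^2-(A^1)^\top m^1=(A^1)^\top\mu-\Delta^\top m^2\tag{1}$$

is supported on $Pa(i)$. It is *balanced* if, for some positive diagonal $\Omega^1,\Omega^2$ satisfying Assumption 3,

$$\Omega^1m^1=\Omega^2m^2=:c\qquad\text{and}\qquad c^\top\mu=0.\tag{2}$$

The coloring rule describes where balanced perturbations can be nonzero.

**Lemma 3.1.** *Fix a vertex $i$.*

*(i) Every balanced perturbation at $i$ satisfies $\operatorname{supp}m^2\subseteq\mathbb F(i)$ and $\operatorname{supp}\mu\subseteq\mathbb S\cap\{1,\dots,k(i)\}$.*

*(ii) The rows of $A^1,A^2$ before $i$ can be chosen, consistently with $\mathcal D$, so that there is a balanced perturbation with the following properties:*

- *$m^2=\mathbf 1_{\mathbb F(i)}$;*
- *$d_j\ne0$ for each $j\in Pa(i)$ that satisfies $j\le k(i)$ or has a child in $\mathbb F(i)$;*
- *if $k(i)>0$, then $\operatorname{supp}\mu=\{k',k(i)\}$, for any prescribed $k'\in\mathbb S$ with $k'<k(i)$.*

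*Proof.* (i) By (2), $\mu_j=c_j(1/\Omega^2_{jj}-1/\Omega^1_{jj})$. Thus $\mu_j\ne0$ implies $j\in\mathbb S$ and $c_j\ne0$. Since $c^\top\mu=0$, the support of $\mu$ is not a singleton. Let $k$ be its last element, with $k=0$ if $\mu=0$.

For $j>k$ outside $Pa(i)$, (1) gives $(\Delta^\top m^2)_j=0$. Such a vertex cannot have exactly one child in $\operatorname{supp}m^2$, so $\operatorname{supp}m^2\subseteq\mathbb F_k(i)$. If $k>0$ and $k\notin Pa(i)$, then $(\Delta^\top m^2)_k=\mu_k\neq0$, so $k$ has a child in $\mathbb F_k(i)$. Therefore $k$ is zero or a breakpoint, and $k\le k(i)$.

(ii) Write $k=k(i)$ and $\mathbb F=\mathbb F(i)$, and set $m^2=\mathbf 1_{\mathbb F}$. Let $n_j$ count the children of $j$ in $\mathbb F$. If $j$ is eligible, then $n_j\ne1$. Give its outgoing edges nonzero values of $\Delta$ whose sum over the children in $\mathbb F$ is zero. Give all other edges the value $-1$. Then $-(\Delta^\top m^2)_j$ equals $0$ for eligible $j$ and $n_j$ otherwise.

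If $k=0$, take $\mu=0$, $B^1=0$ and $\Omega^e=I$.

If $k>0$, let $\mu$ vanish outside $\{k',k\}$ and set $\mu_{k'}=1/2$. Set $\mu_k=-n_k-1$ if $k\in Pa(i)$, and $\mu_k=-n_k$ otherwise. Since $k$ is a breakpoint, $\mu_k<0$. Also, $d_k=\mu_k+n_k$ is nonzero exactly when $k\in Pa(i)$. Let $B^1$ vanish outside row $k$. For $j<k$,

$$d_j=\mu_j-B^1_{kj}\mu_k+n_j,$$

so $B^1_{kj}$ can be chosen to make $d_j$ equal to $1$ on $Pa(i)$ and $0$ elsewhere. For $j>k$, $d_j$ equals $n_j$ on $Pa(i)$ and $0$ elsewhere.

Both $m^2$ and $m^1=m^2-\mu$ are positive on $\mathbb F$ and zero elsewhere. Put $c_{k'}=-2\mu_k$, put $c_j=1$ on the rest of $\mathbb F$, and put $c_j=0$ outside $\mathbb F$. Take $\Omega^e_{jj}=c_j/m^e_j$ on $\mathbb F$ and $\Omega^e_{jj}=1$ elsewhere. These variances differ only at $k'$ and $k$, and (2) holds. ∎

The next lemma shows that a fixed number of moments, estimable once $n/\sqrt p\to\infty$, determine each equation up to a balanced perturbation.

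**Lemma 3.2.** *Under A.1 and A.2, $R_\tau\to0$ whenever $n/\sqrt p\to\infty$.*

*Proof.* Put $H=\Gamma\Psi\Gamma^\top$ and $\tilde H=(\Gamma\Psi)(\Gamma\Psi)^\top$. Let $\mathcal K$ be the closure of the set of tuples

$$\theta=(A^1,A^2,\Omega^1,\Omega^2,H,\tilde H)$$

arising from admissible pairs of SCMs, over all $p$. By Assumption 4, $\Omega^e$ and $\mathrm{Cov}^e(V\mid Z)$ have eigenvalues in $[1/\kappa,\kappa]$. Hence $\|A^e\|,\|T^e\|\le\kappa$, and $H$ is bounded. Also $H/\kappa\preceq\tilde H\preceq\kappa H$. Thus $\mathcal K$ is compact. At each of its points, the difference graph is $\mathcal D$ and $\operatorname{range}\tilde H=\operatorname{range}H$.

Let $\mathbf T$ be $T^1$ stacked above $T^2$. The core covariances and the Gram matrix of the $2s$ vectors $\mathrm{Cov}^e(V_j,Z)$ are

$$\Sigma^e=T^e(H+\Omega^e)(T^e)^\top,\qquad G=\mathbf T\tilde H\mathbf T^\top.$$

*Comparing two models.* For any $\theta,\bar\theta\in\mathcal K$, the matrix $M^e=\bar A^eT^e$ is unit lower triangular. Write its $i$th row as $(\mathbf 1_i+m_i^e)^\top$. Since $\bar A^e=M^eA^e$, the pair $(m_i^1,m_i^2)$ is a perturbation at $i$, with

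$$d_{i,j}=\Delta_{ij}-\bar\Delta_{ij}.\tag{3}$$

Since $T^e=\bar T^eM^e$,

$$\tau-\bar\tau=\sum_{X<i\le\ell}(\bar T^2_{Yi}-\bar T^1_{Yi})\,m^2_{i,X}+\sum_{X<i\le Y}\bar T^1_{Yi}\,\mu_{i,X}.\tag{4}$$

*Equal moments imply balance.* Suppose that $\theta$ and $\bar\theta$ give the same $(\Sigma^1,\Sigma^2,G)$. The range of $G$ is $\{(T^1h,T^2h):h\in\operatorname{range}H\}$, and likewise for $\bar\theta$. Hence $M^1$ and $M^2$ agree on $\operatorname{range}H$ and map it onto $\operatorname{range}\bar H$. In particular, $H\mu_i=0$.

Equality of the covariances gives $M^e(H+\Omega^e)(M^e)^\top=\bar H+\bar\Omega^e$. Multiply on the left by $(M^e)^{-1}$ and take column $i$:

$$(H+\Omega^e)(\mathbf 1_i+m_i^e)=h+\bar\Omega^e_{ii}(M^e)^{-1}\mathbf 1_i.$$

Here $h=(M^e)^{-1}\bar H\mathbf 1_i$ lies in $\operatorname{range}H$ and does not depend on $e$. On the coordinates before $i$, the vector $\Omega^em^e_i$ therefore agrees with $h-H(\mathbf 1_i+m^e_i)$. The latter is independent of $e$ and orthogonal to $\mu_i$. This proves (2).

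By Lemma 3.1(i), A.1 makes the first sum in (4) vanish, and A.2 makes the second vanish. So $(\Sigma^1,\Sigma^2,G)$ determines $\tau$ on $\mathcal K$. By compactness, the dependence is uniformly continuous.

*Estimation.* Split each sample into halves. Estimate each entry of $G$ by the inner product of two empirical covariance vectors computed on different halves. These vectors are independent and unbiased, with means of norm at most $\kappa$ and covariance matrices at most $(C/n)I$. Their inner product is unbiased with variance $O(p/n^2+1/n)$. Estimate $\Sigma^e$ by its empirical version.

Choose $\hat\theta\in\mathcal K$ whose moments are closest to these estimates. Its moments converge in probability to the true ones, uniformly over the model. Since $\tau$ is bounded, the risk of $\tau(\hat\theta)$ tends to zero uniformly. ∎

If all noise changes occur after $\ell$, the matrix $G$ is unnecessary.

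**Lemma 3.3.** *Suppose that A.1 holds and $\mathbb S\cap\{1,\dots,\ell\}=\emptyset$. Then an estimator that does not use $Z$ has risk at most $C/\sqrt n$ for $\tau$.*

*Proof.* Discard the vertices after $Y$. A breakpoint would have a child at or before $Y$, and hence be at most $\ell$, so there are none.

Put $P=T^2A^1=I+T^2\Delta$. The columns of $P-I$ after $\ell$ vanish. The matrix

$$\Sigma^2-P\Sigma^1P^\top=T^2(\Omega^2-\Omega^1)(T^2)^\top$$

vanishes in its first $\ell$ columns. Let $L^e$ be the lower Cholesky factor of $\Sigma^e$. The first $\ell$ columns of a Cholesky factor depend only on the first $\ell$ columns of the matrix. Thus $L^2$ and $PL^1$ agree in these columns, and

$$(P-I)_{\cdot,\le\ell}=(L^2-L^1)_{\cdot,\le\ell}\,(L^1_{\le\ell,\le\ell})^{-1}.$$

Consequently $P$ is a Lipschitz function of $(\Sigma^1,\Sigma^2)$.

Suppose that the core covariances of $\theta,\bar\theta\in\mathcal K$ differ by at most $\varepsilon$. Then

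$$M^2-M^1=\bar A^2(P-\bar P)T^1=O(\varepsilon),$$

so every $\mu_i$ is $O(\varepsilon)$. By (1), $(\Delta^\top m_i^2)_j=O(\varepsilon)$ for $j\notin Pa(i)$.

Now follow the coloring rule at $i$. When $j$ colors its last white child $j'$, the terms of this sum from its other children are $O(\varepsilon)$ by induction. Since $|\Delta_{j'j}|\ge1/\kappa$, it follows that $m^2_{i,j'}=O(\varepsilon)$. Hence $m_i^2$ is $O(\varepsilon)$ outside $\mathbb F(i)$, and (4) gives $|\tau-\bar\tau|\le C\varepsilon$.

Choose $\hat\theta\in\mathcal K$ whose core covariances are closest to the empirical ones. The expected covariance error is $O(n^{-1/2})$, which proves the claim. ∎

The lower bounds use two standard facts. First, suppose that $Q$ takes constant values $Q_+$ and $Q_-$ under two priors on the model, and that the resulting laws of the data are at total variation distance $t$. Le Cam's inequality gives $R_Q\ge(1-t)|Q_+-Q_-|/2$. Second, if $C_1,C_2\succeq\rho I$, then Pinsker's inequality gives

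$$\mathrm{TV}\big(N(0,C_1),N(0,C_2)\big)\le\|C_1-C_2\|_F/(2\rho).\tag{5}$$

A perturbation at $i$ defines a family $A^e_\lambda=(I+\lambda\mathbf 1_i(m^e)^\top)A^e$, whose difference matrix is $\Delta-\lambda\mathbf 1_id^\top$. Along this family, $Q$ becomes $Q-\lambda\psi_Q$, where

$$\psi_\tau=T^2_{Yi}m^2_X-T^1_{Yi}m^1_X,\qquad \psi_\delta=\begin{cases}d_X&\text{if }i=Y,\\0&\text{otherwise.}\end{cases}\tag{6}$$

The perturbation *moves* $Q$ if $\psi_Q\ne0$. Row $i$ of $\Delta$ enters neither $d$ nor $\psi_Q$. In the constructions below it is set to $\Delta_{ij}=1+|d_j|$ for $j\in Pa(i)$. For $|\lambda|\le1$, the difference graph is then exactly $\mathcal D$, with its coefficients bounded away from zero.

**Lemma 3.4.** *Suppose that $\mathbb S$ contains a vertex $k\le\ell$. Let $Q=\tau$ with $X\le\ell$, or $Q=\delta$ with $X\in Pa(Y)$. For sufficiently large $\kappa$, $\liminf R_Q>0$ whenever $n/\sqrt p\to0$.*

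*Proof.* *A perturbation at $Y$.* On the vertices before $Y$, regard as free variables the subdiagonal entries of $T^1$, the entries of $\Delta$ on edges, the entries of $m^2$, and the entries of $d$ on $Pa(Y)$. Define

$$\mu=(T^1)^\top(d+\Delta^\top m^2),\qquad m^1=m^2-\mu,$$

so that (1) holds. Since $\ell$ has a child at or before $Y$, $(d+\Delta^\top m^2)_\ell$ is a nonzero polynomial. Therefore so is $\mu_j$ for each $j\le\ell$.

The polynomial $\mu_k$ does not involve $m^2_k$, so the open set $\{m^2_k>|\mu_k|\}$ is nonempty. Choose a point in it at which $\mu_k$, $\mu_X$ and all free variables are nonzero. Complete the later rows consistently with $\mathcal D$. Then $m^1_k,m^2_k>0$. Since $\psi_\tau=\mu_X$ and $\psi_\delta=d_X$, the perturbation moves $Q$.

*Two explanations of the same core covariances.* Let $\Pi$ be the orthogonal projection onto $\mu^\perp$ in $\mathbb R^{Y-1}$, and put

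$$C^e=\Pi+\mathbf 1_k\mathbf 1_k^\top/m_k^e.$$

These matrices are positive definite because $\mu_k\neq0$. They satisfy $C^1m^1=C^2m^2$. For a large constant $v$, let $\xi^e$ be centered Gaussian with covariance

$$\operatorname{diag}\big(C^e,\ v-(m^e)^\top C^em^e,\ I\big).$$

Let $C^e_\pm$ be the covariance of $(I\pm\mathbf 1_Y(m^e)^\top)\xi^e$. Its $(Y,Y)$ entry is $v$, and the preceding entries of column $Y$ are $\pm C^em^e$. Thus $C^1_\pm$ and $C^2_\pm$ differ only at $(k,k)$.

Subtract a small multiple of $I$ from the smaller of these two matrices to obtain $H_\pm\succeq0$. Then $C^e_\pm=H_\pm+\Omega^e_\pm$, where $\Omega^e_\pm$ is positive diagonal and satisfies Assumption 3. If $h\sim N(0,I_s)$ and $U^e_\pm\sim N(0,\Omega^e_\pm)$ are independent, the equation

$$A^e_{\pm1}V=H_\pm^{1/2}h+U^e_\pm\tag{7}$$

gives $V$ the law of $T^e\xi^e$ for either sign.

*Hiding $h$ among the covariates.* Take $\Psi=I$ and use (7) with $h=w^\top Z$. Under the prior, the $p\times s$ matrix $w$ has independent $N(0,1/p)$ entries. Let $\mathbf Z$ be the $2n\times p$ matrix of all observed covariates. Given $\mathbf Z$, the columns of $\mathbf Zw$ are independent $N(0,\mathbf Z\mathbf Z^\top/p)$ vectors, and

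$$\mathrm E\|\mathbf Z\mathbf Z^\top/p-I\|_F^2=2n(2n+1)/p\to0.$$

By (5), replacing $\mathbf Zw$ with a standard Gaussian matrix independent of $\mathbf Z$ changes the law of the data by $o(1)$ in total variation. After this replacement, the two signs give the same law.

Finally, condition the prior on $\|w\|\le2$, an event of probability tending to one. Assumption 4 then holds for a fixed $\kappa$. The two values of $Q$ differ by $2|\psi_Q|$, so Le Cam's inequality applies. ∎

The near-linear bound rests on the difficulty of estimating a partial correlation. Kong and Valiant (2018) proved a barrier of this kind for residual variances. The reduction below needs exactly prescribed conditional variances, so a proof of the required version is included.

**Lemma 3.5.** *Fix $\eta\in(0,1)$ and let $N=\lceil2p^{1-\eta}\rceil$. There are $\lambda\in(0,1/2]$, depending only on $\eta$, and two priors, indexed by $\pm$, on centered Gaussian laws of $(a,b,Z)\in\mathbb R^{2+p}$ such that:*

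1. *every covariance matrix has eigenvalues in $[1/13,4]$;*
2. *given $Z$, the variables $a,b$ have variances $1$ and covariance $\pm\lambda$;*
3. *the total variation distance between the two mixture laws of $N$ observations tends to zero.*

*Proof.* Choose an integer $r$ with $(r+1)\eta>1$ and put $q=\lfloor p/r\rfloor$. Then $N^{r+1}/q^r\to0$. Divide $Z$ into blocks $Z_1,\dots,Z_r$ of size $q$. Any remaining coordinates are independent standard Gaussians.

*The laws.* Let $J$ be the tridiagonal matrix indexed by $0,\dots,r+1$, with diagonal entries $1/2$ and adjacent entries $1/8$. Its eigenvalues lie in $[1/4,3/4]$, so $K=J^{-1}-I$ satisfies $0\prec K\preceq3I$. For $w_1,\dots,w_r\in\mathbb R^q$, give $(a,Z_1,\dots,Z_r,b)$ the precision matrix

$$\Theta_w=I+O_wKO_w^\top,\qquad O_w=\operatorname{diag}(1,w_1,\dots,w_r,1).$$

The conditional precision of $(a,b)$ given $Z$ consists of the four corner entries of $J^{-1}$. Its diagonal entries are equal, and its off-diagonal entry has modulus $8^{-(r+1)}/\det J\ne0$. The conditional variances therefore have a common value $v\in[1/4,3/4]$, and the conditional correlation has modulus $\lambda\in(0,1/2]$. Neither depends on $w$. The opposite sign is obtained by negating $b$. At the end, divide $a$ and $b$ by $\sqrt v$. If all $\|w_j\|\le2$, then $I\preceq\Theta_w\preceq13I$, and properties 1 and 2 follow.

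*The prior.* Under $\nu$, let the $w_j$ be independent $N(0,I/q)$ vectors. Use the prior

$$d\pi\propto(\det\Theta_w)^{-N/2}\,d\nu.$$

The determinant is always at least $1$, and it is at most $13^{r+2}$ when all $\|w_j\|\le2$. Hence $d\pi/d\nu\le\exp(O(N))$. Since $\nu(\|w_j\|>2)\le\exp(-q/2)$ and $N=o(q)$, conditioning on all $\|w_j\|\le2$ changes $\pi$ by $o(1)$. It suffices to prove property 3 for the unconditioned prior.

*The mixture.* Let $\mathbf a,\mathbf b\in\mathbb R^N$ and $\mathbf Z_j\in\mathbb R^{N\times q}$ be the data. The determinant in $\pi$ cancels the one in the likelihood. The mixture density is thus proportional to the standard Gaussian density times

$$\mathrm E_\nu\exp\big(-\tfrac12h^\top(K\otimes I_N)h\big),\qquad h=(\mathbf a,\mathbf Z_1w_1,\dots,\mathbf Z_rw_r,\mathbf b).$$

Under $\nu$, the middle blocks of $h$ are independent $N(0,G_j)$ vectors, where $G_j=\mathbf Z_j\mathbf Z_j^\top/q$. It follows that, given the covariates, $(\mathbf a,\mathbf b)$ is centered Gaussian. Its covariance consists of the corner blocks of $(\mathbf J^{-1}+E)^{-1}$, where

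$$\mathbf J=J\otimes I_N,\qquad E=\operatorname{diag}(0,G_1^{-1}-I,\dots,G_r^{-1}-I,0).$$

For each $w$, the covariance of $Z_j$ is the identity on $w_j^\perp$, and its remaining eigenvalue is at most $1$. So $qG_j$ can be coupled to lie between standard Wishart matrices with $q-1$ and $q$ degrees of freedom. The singular values of an $N\times q$ standard Gaussian matrix lie within $\sqrt N+t$ of $\sqrt q$ with probability at least $1-2\exp(-t^2/2)$ (Davidson and Szarek, 2001, Theorem II.13). Therefore $\|E\|\le C\sqrt{N/q}\le1/2$ with probability tending to one.

On this event,

$$(\mathbf J^{-1}+E)^{-1}=\sum_{l\ge0}(-\mathbf JE)^l\mathbf J\succeq I/5.$$

Since $\mathbf J$ is block tridiagonal and $E$ is block diagonal, the terms with $l<r$ have a zero $(0,r+1)$ block. The conditional cross-covariance of $\mathbf a$ and $\mathbf b$ thus has operator norm at most $2\|E\|^r$. Its Frobenius norm is $O(\sqrt{N^{r+1}/q^r})=o(1)$.

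Negating $\mathbf b$ only changes the sign of this cross-covariance, and it leaves the law of the covariates unchanged. Property 3 follows from (5). ∎

A balanced perturbation allows this one-population problem to be embedded in both populations at once.

**Lemma 3.6.** *If some balanced perturbation moves $Q$, then $Q$ has near-linear cost for all sufficiently large $\kappa$.*

*Proof.* Let the perturbation be at $i$. By (2), $(m^e)^\top\Omega^em^e=c^\top m^e$ is the same for both populations. Rescale the perturbation so that it equals $1$. On the coordinates before $i$, the matrix $\Omega^e-cc^\top$ is then positive semidefinite and annihilates $m^e$.

Take $2n\le N$ observations of $(a,b,Z)$ from Lemma 3.5 and assign $n$ to each population. For an observation assigned to $e$, independently draw $\zeta\sim N(0,(\Omega^e-cc^\top)_{<i,<i})$ and $\xi_{>i}\sim N(0,I)$. Set

$$\xi_{<i}=c_{<i}\,a+\zeta,\qquad \xi_i=b,\qquad V=T^e\xi.$$

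This randomization does not depend on the unknown sign. The two laws of the resulting data are therefore at total variation distance $o(1)$.

Since $(m^e)^\top\xi=a$, the vector $A^e_{\mp\lambda}V$ is $\xi$ with its $i$th coordinate replaced by $b\mp\lambda a$. Under the sign $\pm$, its conditional covariance given $Z$ is

$$\operatorname{diag}(\Omega^e_{<i,<i},\ 1-\lambda^2,\ I).$$

Its conditional mean is the same linear function of $Z$ in both populations. The data thus follow a pair of SCMs with matrices $A^e_{\mp\lambda}$ and difference graph $\mathcal D$, satisfying Assumptions 1–3.

The matrices $\Psi$, $A^e_{\mp\lambda}$, the noise covariances, their inverses, and $\Gamma$ are all bounded independently of $p$ and $\eta$. So Assumption 4 holds with one fixed $\kappa$. Le Cam's inequality gives $\liminf R_Q\ge\lambda|\psi_Q|>0$. ∎

It remains to find such a perturbation whenever the conditions of the theorem fail.

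**Lemma 3.7.** *If A.1 or A.2 fails, some balanced perturbation moves $\tau$.*

*Proof.* Let $i$ witness the failure and take the perturbation of Lemma 3.1(ii). It restricts only the rows before $i$. By (6), $\psi_\tau$ is a polynomial in the remaining entries of $B^1$ and the remaining edge entries of $\Delta$. It suffices to show that this polynomial is nonzero, because it is then nonzero at a point where all edge entries of $\Delta$ are nonzero.

If A.1 fails, then $i\le\ell$ and $m^2_X=1$. Choose a child $j\le Y$ of $\ell$. Set $\Delta_{j\ell}=1$, set $B^1_{\ell i}=1$ if $i<\ell$, and set $B^1_{Yj}=1$ if $j<Y$. Set the other free entries to zero. Then $T^1_{Yi}=0$ and $T^2_{Yi}=1$, so $\psi_\tau=1$.

If A.2 fails, then $X\in\mathbb S$ and $X\le k(i)$. Choose $k'=X$ if $X<k(i)$, so that $\mu_X\ne0$ in either case. Set the free entries of $\Delta$ to zero and choose $B^1$ with $T^1_{Yi}=1$. Then $\psi_\tau=\mu_X\ne0$. ∎

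## 4 Estimation of direct changes using difference graphs

Direct changes fall into the same three classes. Their conditions involve only the coloring at the outcome.

**Theorem 2.** *Suppose that Assumptions 1–4 hold, that $X\in Pa(Y)$, and that $\kappa$ exceeds a constant depending only on $\mathcal D,\mathbb S,X,Y$. Consider the conditions*

**B.1** *no child of $X$ belongs to $\mathbb F(Y)$;*

**B.2** *$k(Y)<X$.*

*If both hold, then $\delta$ is dimension-free when $\mathbb S\cap\{1,\dots,\ell\}=\emptyset$ and has square-root cost otherwise. If either fails, then $\delta$ has near-linear cost.*

*Proof.* Lemma 4.1 gives the upper bounds and Lemma 3.4 gives the square-root lower bound. Lemmas 3.6 and 4.2 give the near-linear case. ∎

Rows (d) and (f) of Table 1 show that neither kind of change is always easier than the other. In (f), the total change is dimension-free. Separating its direct part requires the effect of the mediator $W$ on $Y$, which is confounded by $Z$. In (g), the additional changed edge $W'\to W$ reveals that effect, and the coloring rule accordingly turns $W$ black. One more difference between the populations can thus remove all dependence on $p$.

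**Lemma 4.1.** *Under B.1 and B.2, $R_\delta\to0$ whenever $n/\sqrt p\to\infty$. If also $\mathbb S\cap\{1,\dots,\ell\}=\emptyset$, an estimator that does not use $Z$ has risk at most $C/\sqrt n$.*

*Proof.* For $\theta,\bar\theta\in\mathcal K$, equations (1) and (3) give

$$\delta-\bar\delta=\sum_{X\le j<Y}A^1_{jX}\,\mu_{Y,j}-\sum_{j<Y:\ X\to j}\Delta_{jX}\,m^2_{Y,j}.\tag{8}$$

If the two tuples give the same $(\Sigma^1,\Sigma^2,G)$, the proof of Lemma 3.2 shows that the perturbation at $Y$ is balanced. By Lemma 3.1(i), B.2 makes the first sum vanish and B.1 makes the second vanish. The compactness and estimation arguments of Lemma 3.2 then apply to $\delta(\hat\theta)$.

For the second claim, suppose that the core covariances differ by at most $\varepsilon$. The proof of Lemma 3.3 shows, without using A.1, that $\mu_Y=O(\varepsilon)$ and that $m^2_Y=O(\varepsilon)$ outside $\mathbb F(Y)$. By B.1 and (8), $|\delta-\bar\delta|\le C\varepsilon$. The estimator $\hat\theta$ of that lemma gives the stated risk. ∎

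**Lemma 4.2.** *If $X\in Pa(Y)$ and B.1 or B.2 fails, some balanced perturbation moves $\delta$.*

*Proof.* Either $X$ has a child in $\mathbb F(Y)$, or $X\le k(Y)$. In both cases, Lemma 3.1(ii) with $i=Y$ gives $\psi_\delta=d_X\ne0$. ∎

## 5 Related works and discussion

The closest work is Assaad (2024), which formulated total and direct causal changes for difference graphs and characterized identification by common adjustment sets. That work allows unknown orderings and, for total effects, nonparametric models. The present setting is narrower, but the conclusions cover all estimators. Wang et al. (2018), Ghoshal et al. (2019) and Malik et al. (2024) study recovery of the graph itself, motivated by sparse differences between dense networks. Bystrova and Devijver (2026) give a graphical criterion for equality of regression coefficients across populations. These works do not classify the sample cost of a causal change.

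Cancellation of a stable bias underlies difference-in-differences (Sofer et al., 2016), and row (a) of Table 1 is an instance of it. Changes between environments have also been used to identify effects under hidden confounding (Rothenhäusler et al., 2019; Kivva et al., 2025). Treating $Z$ as hidden, however, misses the square-root class. Equation (7) shows that changes in this class are not determined by the core distributions. They can nevertheless be estimated from far fewer observations than there are confounders.

Several ingredients have earlier sources. Zero forcing comes from minimum rank problems (AIM Work Group, 2008) and has been applied to identifiability of dynamical networks (van Waarde et al., 2018). The sample splitting in Lemma 3.2 follows the idea of split-sample instrumental variables (Angrist and Krueger, 1995). Square-root thresholds are known for many weak instruments (Chao and Swanson, 2005) and for signal strength with known design covariance (Dicker, 2014; Verzelen and Gassiat, 2018).

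For an unknown, well-conditioned design covariance, Kong and Valiant (2018) showed that estimating a residual variance to accuracy $\varepsilon$ takes $p^{1-\Theta(1/\log(1/\varepsilon))}$ observations. No novelty is claimed for that barrier. The contribution here is to determine exactly which causal changes inherit it and what the others cost. The square-root class escapes it, although $\Psi$ is unknown, because only the range of the confounding covariance $H$ is needed.

The classification concerns worst-case risk, so particular SCMs in the near-linear class may be easier. Its lower bounds remain valid when the ordering is unknown. Its upper bounds use the ordering of the core, which $\mathcal D$ itself supplies whenever it has a directed path through all core vertices.

## 6 Conclusion

With a known ordering and a shared Gaussian background, every total or direct causal change is dimension-free, has square-root cost, or has near-linear cost. The class can be read from the difference graph and the set of possible noise changes before any data are collected. In the first class, the background covariates need not be measured at all.

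The results assume a fixed core and covariates that precede it. Natural extensions would allow the core to grow, its ordering to be partly unknown, or many covariates to act as mediators. The exact rate of convergence above the square-root threshold is also left open.
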